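# Distribution-valued Causal Machine Learning with Scalar Regressions: How Many Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the effect of a credit limit on spending distributions by double machine learning requires a regression whose response is a whole quantile function. In practice this regression is assembled from finitely many scalar outputs. We determine how their number limits accuracy. We observe $N$ distributions on a bounded interval and assume overlap and $s$ derivatives in the treatment. The analyst has a propensity estimate with error $\rho_p$ and may run $u$ black-box regressions of bounded scalar summaries of the outcome, each with error $\rho$. If $\rho\ge N^{-s/(2s+1)}$ and $\rho_p$ is polynomially small in $N$, the minimax Wasserstein error for the counterfactual barycenter is of order
$$N^{-s/(2s+1)}+\rho_p\,(\rho+u^{-3/2}).$$
The lower bound allows nonlinear, randomized and adaptively chosen summaries. It is attained by regressing on random projections of the outcome. For summaries fixed in advance, the exponent $3/2$ falls to $1$. The usual product-rate bound, applied to a network with $u$ linear output components, gives at most $1/2$. If the conditional mean quantile functions have $\beta\ge2$ bounded derivatives, the optimal exponent is $\beta+1/2$, against $\beta$ for fixed summaries.

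**Keywords:** distributional outcomes, double machine learning, minimax lower bounds, random projections, continuous treatment.

## 1. Introduction

Digital lenders record every order that a customer places, so they can ask how a credit limit changes the whole distribution of order values. Leung, Li and Wu (2025), henceforth LLW, formalize this question. Their target is the distributional average potential outcome (Dist-APO): the Wasserstein barycenter of the spending distributions that would arise if every consumer had the same limit. Their Dist-DML estimator combines a generalized propensity score with a regression of the quantile function on the limit and the covariates. It behaves as if both were known when the product $\rho_m\rho_p$ of the two estimation errors is small enough.

The regression has an infinite-dimensional response, which an implementation must compress. LLW use a network, the NFR Net, that passes $u$ scalar components through a linear output layer, and they fit it at nine quantile levels. An analyst with standard software would likewise run one scalar regression per level or per basis coefficient. The product condition absorbs the cost of this compression into $\rho_m$. It does not say how large $u$ must be, or whether the $u$ regressions are well spent.

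Consider two groups of consumers whose spending quantiles agree at all nine deciles but differ in between. Regressions at the deciles cannot tell the groups apart. If the estimated propensity score over-weights one group, the imbalance passes uncorrected into the Dist-APO. Every choice of $u$ summaries has such a blind spot, and we determine how much harm it must do.

Throughout, outcomes are bounded and fully observed, overlap holds, and the model has $s$ derivatives in the treatment. Each regression has a scalar function of the outcome alone as its response, and has error at most $\rho$. The index $\beta=1$ means that no smoothness in the quantile level is assumed, while $\beta\ge2$ counts bounded derivatives. We make three contributions.

- **A lower bound for every use of $u$ regressions.** When $\rho_p$ is polynomially small in $N$, every procedure has worst-case error at least of order $\rho_pu^{-\beta-1/2}$. This holds even if the regressions are exact and each is chosen after seeing the data and the earlier fits. For regressions fixed in advance, the bound is $\rho_pu^{-\beta}$.

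- **An estimator that attains it.** Half of the regressions reconstruct the conditional mean quantile function from random projections. The other half identify what the weights must balance. The nuisance-induced bias is of order $\rho_p(\rho+u^{-\beta-1/2})$, up to terms no larger than the sampling error. Randomizing the regressions therefore gains a factor $\sqrt u$, and adaptivity gains nothing further.

- **The limits of the NFR Net.** With $u$ components, the product bound $\rho_m\rho_p$ is in the worst case at least of order $\rho_pu^{-1/2}$ for $\beta=1$, and $\rho_pu^{-\beta}$ for $\beta\ge2$. It thus misses the optimal exponent at every smoothness level.

## 2. Literature Review

### 2.1 Causal Machine Learning for Distributional Outcomes

Lin, Kong and Wang (2023) introduced doubly robust estimation of Wasserstein barycenters. LLW and Bhattacharjee et al. (2025) treat continuous doses, building on double machine learning (Chernozhukov et al., 2018). Luedtke and Chung (2024) study general Hilbert-valued parameters. This work takes an estimate of the entire function-valued regression as its input. A separate limit arises when each distribution is seen through few draws. Its sharp rates are given by Bourarach, Heck and Patilea (2026), and we do not consider it here.

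The closest work on the number of regressions is by Kallus, Mao and Uehara (2024). They replace a continuum of outcome regressions by a single one when the target is one quantile of a scalar outcome. Their method localizes at the target value, so it does not recover a whole function.

Balakrishnan, Kennedy and Wasserman (2023) introduced lower bounds that assume only the accuracy of black-box nuisance estimates. Jin and Syrgkanis (2025) showed that the product rate is optimal in that framework for a broad class of scalar targets. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine it by separating approximation error from stochastic error. Our term $\rho\rho_p$ is the counterpart of the known product rate. What is new, to our knowledge, is the sharp dependence on $u$.

### 2.2 Randomized Measurement and Balancing

Our estimator combines three existing ideas:

- Regression on random projections of a vector response, followed by nonlinear decoding, is due to Hsu et al. (2009). The advantage of nonlinear decoding goes back to Kashin (1977).
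- Random probes find the dominant range of an operator (Halko, Martinsson and Tropp, 2011; see also Hinrichs et al., 2021).
- Residual balancing and its ridge form appear in Athey, Imbens and Wager (2018) and Bruns-Smith et al. (2023).

The last step of our lower bound uses a Gaussian prior against adaptive linear measurements, as in Heinrich (1992). The main work lies in reaching that step. A regression reveals an entire function of the covariates, and the sample carries further information. We construct models in which each regression nevertheless reveals only one relevant number.

## 3. Preliminary Backgrounds

### 3.1 Notations

We observe $N\ge2$ independent copies of $(X,A,Q)$. The covariate $X$ lies in $[0,1]^d$, the treatment $A$ lies in $[0,1]$, and $Q$ is the quantile function of the unit's spending distribution. After rescaling, $Q$ belongs to the set $\mathcal Q$ of nondecreasing functions from $(0,1)$ to $[0,1]$.

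We write $\|\cdot\|_j$ for the norm of $L^j(0,1)$ and put $\|\cdot\|=\|\cdot\|_2$. On $\mathcal Q$, the $L^j$ distance is the Wasserstein distance $W_j$. Euclidean and Frobenius norms are written $|\cdot|$, and $\ell_j$ norms $|\cdot|_j$. For a function $f$ of the covariates, $\|f\|_{P,r}$ is its $L^r(P_X)$ norm, and $\|f\|_P=\|f\|_{P,2}$.

Let $p(a'|x)$ be the conditional density of the treatment, and let $m(a';x)=\mathbb E[Q\mid A=a',X=x]$. Fix a dose $a\in(0,1)$ and abbreviate $p(x)=p(a|x)$ and $m(x)=m(a;x)$.

### 3.2 Assumptions

Under the usual identification conditions, the Dist-APO at $a$ is
$$\Theta=\mathbb E\,m(X).$$
We take this as the definition of the target. Fix integers $s,\beta\ge1$ and a constant $L\ge2$.

**Assumption 1 (Overlap and smoothness in the treatment).** We have $1/L\le p(a'|x)\le L$. The maps $a'\mapsto p(a'|x)$ and $a'\mapsto m(a';x)\in L^2(0,1)$ have $s$ continuous derivatives, bounded in norm by $L$.

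**Assumption 2 (Regularity in the quantile level).** For all $x$, $m(x)\in\mathcal M_\beta$. Here $\mathcal M_1=\mathcal Q$. For $\beta\ge2$, $\mathcal M_\beta$ consists of the members of $\mathcal Q$ whose weak derivatives of orders $1,\dots,\beta$ are bounded by $L$.

**Assumption 3 (Propensity estimate).** We are given a function $\hat p$ with $1/L\le\hat p\le L$ and $\|\hat p-p\|_P\le\rho_p\le1$.

Assumption 2 is vacuous for $\beta=1$. The smoothness condition in Theorem 1 of LLW corresponds to $\beta=3$.

Constants $c,C$ depend only on $s,\beta,L,a$ and the kernel, unless stated otherwise. The symbol $O_P$ is uniform: $Z=O_P(b)$ means that for each $\eta>0$ we have $\mathbb P(|Z|>Mb)\le\eta$, with $M$ depending only on $\eta$ and those constants. All maps are assumed measurable.

## 4. Causal Inference with a Regression Budget

### 4.1 Queries and Risk

**Definition 1.** A *query* is a function $g:\mathcal Q\to[-1,1]$. A *learner* with accuracy $\rho\in[0,1]$ answers it with a function $\hat r_g:[0,1]^d\to[-1,1]$ such that
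$$\|\hat r_g-r_g\|_P\le\rho,\qquad r_g(x)=\mathbb E[g(Q)\mid A=a,X=x].$$
The answer may depend on the true law and on the current and earlier queries, but not otherwise on the sample.

Such a learner represents a regression method trained on a separate fold. Typical queries are a quantile, a value of the distribution function, or a rescaled spline coefficient.

A *procedure* sees the sample, $\hat p$ and a random seed. It makes $u$ queries, each of which may depend on everything seen so far, and returns $\hat\Theta\in\mathcal Q$.

**Definition 2.** For $j\in\{1,2\}$, the risk $\mathcal R_j$ is the infimum of all $\Delta$ for which some procedure satisfies
$$\mathbb P(\|\hat\Theta-\Theta\|_j>\Delta)\le1/10$$
for every law and $\hat p$ obeying Assumptions 1–3 and every learner with accuracy $\rho$. The risk $\mathcal R_j^{\rm fix}$ is defined in the same way for procedures whose queries form a deterministic list.

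### 4.2 Sketched Dist-DML Estimator

Let $K$ be a bounded kernel on $[-1,1]$ with $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j<s$. For $0<h\le\min(a,1-a)$, write $K_h=h^{-1}K((A-a)/h)$. For $u\ge2$, set
$$n=\lfloor u/2\rfloor,\qquad J=u^{2\beta+1},\qquad \lambda=\rho+u^{-\beta-1/2},\qquad \varepsilon=h^s+(Nh)^{-1/2}.$$
Let $H_J\subset L^2(0,1)$ be the space of step functions on $J$ equal intervals, and let $\Pi$ be the orthogonal projection onto it.

**Algorithm 1.**

1. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_n$ in $H_J$. Put $\ell_i=\max_t|\int_t^1\gamma_i|$ and submit the queries $g_i(q)=\langle\gamma_i,q\rangle/\ell_i$. Define
$$\Gamma q=n^{-1/2}(\langle\gamma_i,q\rangle)_{i\le n},\qquad y(x)=n^{-1/2}(\ell_i\hat r_{g_i}(x))_{i\le n}.$$

2. Let $\hat m(x)$ be the least-norm minimizer of $|y(x)-\Gamma q|$ over $q\in\Pi\mathcal M_\beta$.

3. Repeat step 1 with fresh vectors to obtain $\Gamma'$ and $y'$. Form the features $F(x)=y'(x)-\Gamma'\hat m(x)\in\mathbb R^n$.

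4. Split the sample into halves $\mathcal D_1,\mathcal D_2$. On the half other than $\mathcal D_k$, compute the average $\hat d$ of $(K_h/\hat p-1)F$ and the positive semidefinite part $\hat S$ of the average of $K_hFF^\top$. Set
$$\hat{\mathbf c}=-\{\hat S+(\lambda+\varepsilon)^2I\}^{-1}\hat d,\qquad \hat w_k(x)=1/\hat p(x)+\langle\hat{\mathbf c},F(x)\rangle .$$

5. Compute
$$\tilde\Theta=\frac1N\sum_{k=1}^2\sum_{i\in\mathcal D_k}\Big[\hat m(X_i)+K_{h,i}\,\hat w_k(X_i)\{Q_i-\hat m(X_i)\}\Big]$$
and return its $L^2$ projection $\hat\Theta$ onto $\mathcal Q$.

The queries take values in $[-1,1]$ because each $q\in\mathcal Q$ is an average of indicators of intervals $(t,1)$. They depend neither on the data nor on earlier answers. For $\beta=1$, step 2 is least squares under monotonicity and range constraints.

The construction rests on the form of the doubly robust remainder,
$$\mathbb E[\delta(X)\{m(X)-\hat m(X)\}],\qquad \delta=p\hat w-1. \tag{1}$$
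The product bound charges the Hilbert–Schmidt norm of the operator that sends $\delta$ to (1). Only its operator norm matters, because $\delta$ is a single scalar function. Steps 1–2 reduce the Hilbert–Schmidt norm to order $\rho+u^{-\beta}$. Steps 3–4 balance the directions in which the operator is large, which divides $u^{-\beta}$ by $\sqrt u$.

## 5. Theory

Let $\hat\Theta^{\rm or}$ be the oracle Dist-DML estimator, the sample average of $m(X)+K_h\{Q-m(X)\}/p(X)$.

**Theorem 1 (Upper bound).** Under Assumptions 1–3, for $u\ge2$ and any learner with accuracy $\rho$,
$$\|\tilde\Theta-\hat\Theta^{\rm or}\|=O_P\big(\rho_p\lambda+\varepsilon(\rho_p+\lambda^{1/2})\big),\qquad \|\hat\Theta-\Theta\|=O_P(\varepsilon+\rho_p\lambda).$$

The proof is in Appendix B. Take $s=2$ and $Nh^5=O(1)$, as in LLW, and suppose that $\rho_p\to0$, $\lambda\to0$ and
$$\rho_p(\rho+u^{-\beta-1/2})=o\big((Nh)^{-1/2}\big).$$
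Then $\sqrt{Nh}\,\|\tilde\Theta-\hat\Theta^{\rm or}\|\to0$ in probability. Hence $\tilde\Theta$ inherits any $L^2$ Gaussian limit of the oracle.

**Theorem 2 (Lower bound).** Fix $\omega>0$ and suppose $\rho_p\le N^{-\omega}$. There is $c>0$, depending also on $\omega$, such that for all $u\ge1$ and $\rho\in[0,1]$,
$$\mathcal R_1\ge c\,\rho_p(\rho+u^{-\beta-1/2}),\qquad \mathcal R_1^{\rm fix}\ge c\,\rho_p(\rho+u^{-\beta}).$$
If $\rho\ge N^{-s/(2s+1)}$, both risks are also at least $cN^{-s/(2s+1)}$.

The proof is in Appendix C. The case $\rho=0$ is included, so exact regressions do not remove the terms in $u$. The bounds also hold if Assumption 3 is strengthened to the $L^4$ norm used by LLW.

**Theorem 3 (Minimax rates).** Suppose $u\ge2$, $\rho_p\le N^{-\omega}$ for a fixed $\omega>0$, and $N^{-s/(2s+1)}\le\rho\le1$. For $j\in\{1,2\}$,
$$\mathcal R_j\asymp N^{-s/(2s+1)}+\rho_p(\rho+u^{-\beta-1/2}),\qquad \mathcal R_j^{\rm fix}\asymp N^{-s/(2s+1)}+\rho_p(\rho+u^{-\beta}),$$
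with constants depending also on $\omega$.

The proof is in Appendix D. The condition on $\rho$ says that the learner is no more accurate than smoothing in the treatment alone would allow with $N$ observations.

When $\rho\rho_p\lesssim N^{-s/(2s+1)}$, Theorem 3 gives a sharp threshold. The oracle rate is attainable if and only if
$$u\gtrsim\big(\rho_pN^{s/(2s+1)}\big)^{2/(2\beta+1)}.$$

All the hard instances in Theorem 2 have outcomes $Q(t)=\mathbf 1\{t>U\}$ for a scalar $U$. Theorem 3 therefore also gives the $L^1$ and $L^2$ minimax rates for the counterfactual distribution function of a bounded scalar outcome, under the same assumptions.

## 6. Implications for the NFR Net

The NFR Net has output
$$\hat m(x)=\sum_{i=1}^u\mathcal F_i(a,x)\sum_{j=1}^v\alpha_{ij}\phi_j,$$
where $\phi_1,\dots,\phi_v$ are basis functions fixed in advance. A jointly trained network need not act through queries, so we treat it directly. However it is trained, its values lie in a subspace of dimension at most $u$ inside the span of the $\phi_j$. Let $\mathrm{Rem}$ denote (1) with the Dist-DML weight $\hat w=1/\hat p$.

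**Proposition 1.** The following hold for laws satisfying Assumptions 1 and 2.

(a) For each $u$ there is a law under which every $\hat m$ with values in a $u$-dimensional subspace has $\|\hat m-m\|_P\ge cu^{-1/2}$ if $\beta=1$, and $\|\hat m-m\|_P\ge cu^{-\beta}$ if $\beta\ge2$.

(b) Let $\beta=1$. Under the law in (a), for every such $\hat m$ there is a $\hat p$ satisfying Assumption 3 with $\|\mathrm{Rem}\|\ge c\rho_p/u$.

(c) Let $\beta=1$ and fix a $v$-dimensional subspace $V$. There are a law and a $\hat p$ satisfying Assumption 3 such that $\|\mathrm{Rem}\|\ge c\rho_pv^{-1/2}$ for every $\hat m$ with values in $V$.

The proof is in Appendix E. Table 1 compares the resulting requirements when $s=2$ and $\rho=\rho_p=N^{-1/5}$. These values lie on the boundary of the product condition discussed by LLW.

**Table 1.** Order of the size needed for a worst-case error or remainder of order $N^{-2/5}$. The first three rows are necessary conditions. The last two are necessary and sufficient.

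| Method | $\beta=1$ | $\beta=3$ |
|---|---|---|
| NFR Net certified by the product bound ($u$) | $N^{2/5}$ | $N^{1/15}$ |
| Dist-DML on a fixed basis ($v$) | $N^{2/5}$ | – |
| Dist-DML with any NFR Net ($u$) | $N^{1/5}$ | – |
| Best procedure with fixed queries ($u$) | $N^{1/5}$ | $N^{1/15}$ |
| Best procedure ($u$) | $N^{2/15}$ | $N^{2/35}$ |

## 7. Conclusion

Under the conditions of Theorem 3, restricting the analyst to $u$ scalar regressions costs an error of order $\rho_pu^{-\beta-1/2}$. Random projections attain this cost, and no adaptive choice of summaries lowers it. Without smoothness in the quantile level, the number of regressions needed is the cube root of the width that the product condition demands of a linear output layer.

The results concern rates, and we have not studied constants or finite-sample performance. We do not determine the rate in the supremum norm, which governs uniform bands. Theorem 2 also does not cover responses that depend on the covariates, or learners that take the quantile level as an additional input.

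## Appendix A. Auxiliary Results

**(F1) Matrix deviation** (Vershynin, 2018, Theorem 9.1.1). For a bounded set $T\subset H_J$ and a standard Gaussian vector $\gamma$ in $H_J$,
$$\mathbb E\sup_{z\in T}\big||\Gamma z|-\|z\|\big|\le Cn^{-1/2}\,\mathbb E\sup_{z\in T}|\langle\gamma,z\rangle|.$$

**(F2) Entropy** (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5). The logarithm of the $L^2$ covering number of $\mathcal M_\beta$ at radius $\eta$ is at most $C\eta^{-1/\beta}$. Consequently, by Dudley's entropy integral, the set $T_\varrho=\{z\in\Pi(\mathcal M_\beta-\mathcal M_\beta):\|z\|\le\varrho\}$ satisfies
$$\mathbb E\sup_{z\in T_\varrho}|\langle\gamma,z\rangle|\le C\int_0^\varrho\eta^{-1/(2\beta)}d\eta\le C\varrho^{1-1/(2\beta)}.$$

**(F3) Anderson's inequality** (Anderson, 1955). A centered Gaussian vector falls in a translate of a symmetric convex set with probability no greater than for the set itself.

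**(F4) Marcinkiewicz–Zygmund inequality.** For independent, identically distributed, centered $V_j$ and $r\ge2$, we have $\mathbb E|\sum_j\zeta_jV_j|^r\le C_r|\zeta|^r\,\mathbb E|V_1|^r$.

**(F5) Extreme points.** A subspace of $\mathbb R^{2u}$ of codimension at most $u$ contains a vector $\mathbf b\in[-1,1]^{2u}$ with at least $u$ coordinates equal to $\pm1$. Indeed, take an extreme point of its intersection with the cube. If more than $u$ coordinates were interior, some nonzero vector of the subspace would be supported on them, contradicting extremality.

Fix a nonzero $\psi\in C_c^\infty(0,1)$, extended by zero, and a small constant $\alpha>0$. For $j\le2u$, define the disjointly supported bumps
$$\psi_j(t)=\alpha(2u)^{-\beta}\psi(2ut-j+1). \tag{2}$$
Their derivatives up to order $\beta$ are at most $C\alpha$. Moreover, $\|\psi_j\|_1\asymp u^{-\beta-1}$ and $\|\psi_j\|^2\asymp u^{-2\beta-1}$.

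## Appendix B. Proof of Theorem 1

In this appendix, expectations of functions of $X$ hold the estimated functions fixed. Taylor's formula and Assumption 1 give, uniformly in $x$,
$$\mathbb E[K_h|X=x]=p(x)+O(h^s),\qquad \mathbb E[K_hQ|X=x]=p(x)m(x)+O(h^s),\qquad \mathbb E[K_h^2|X=x]\le C/h. \tag{3}$$

**Lemma 1.** The functions $\hat m$ and $F$ satisfy:

(i) $\|\hat m-m\|_P=O_P(\rho+u^{-\beta})$;

(ii) simultaneously for all $\delta\in L^2(P_X)$,
$$\|\mathbb E[\delta(m-\hat m)]\|\le|\mathbb E[\delta F]|+O_P(\lambda)\|\delta\|_P;$$

(iii) $\|F\|_{P,4}^2=O_P(\lambda)$.

*Proof.* We begin with three elementary bounds. The oscillations of $q\in\mathcal Q$ on the $J$ intervals sum to at most one, so
$$\|q-\Pi q\|\le J^{-1/2}\le\lambda.$$
Next, $\ell_i$ is the maximum modulus of a Gaussian random walk with terminal variance one. Doob's inequality gives $\mathbb E\ell_i^2\le4$, so $\bar\ell=(n^{-1}\sum\ell_i^2)^{1/2}=O_P(1)$. Finally, put $e=y-\Gamma m$. Definition 1 gives
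$$\|e\|_P\le\bar\ell\rho,\qquad |e(x)|\le2\bar\ell. \tag{4}$$
The same bounds hold for $e'=y'-\Gamma'm$, with the second batch's $\bar\ell'$.

(i) Put $\varrho=Mu^{-\beta}$. By (F1) and (F2),
$$\mathbb E\sup_{z\in T_\varrho}\big||\Gamma z|-\|z\|\big|\le CM^{-1/(2\beta)}\varrho.$$
The supremum is therefore at most $\varrho/2$ with probability at least $1-CM^{-1/(2\beta)}$. The set $\Pi(\mathcal M_\beta-\mathcal M_\beta)$ is convex and contains zero, so any element longer than $\varrho$ can be rescaled into $T_\varrho$. On this event,
$$\|z\|\le\varrho+2|\Gamma z|\quad\text{for all }z\in\Pi(\mathcal M_\beta-\mathcal M_\beta). \tag{5}$$

Let $R=\Pi m-\hat m$. Since $\Gamma\Pi=\Gamma$, the minimizing property of $\hat m$ gives $|\Gamma R(x)|\le2|e(x)|$. Hence
$$\|R(x)\|\le Mu^{-\beta}+4|e(x)|\quad\text{for all }x. \tag{6}$$
Together with (4), this proves (i).

(ii) The matrix $\Gamma'$ is independent of $R$. Condition on $R$ and let $T=\{\mathbb E[\delta R]:\|\delta\|_P\le1\}$. Then $\sup_{z\in T}|\langle\gamma,z\rangle|=\|\langle\gamma,R\rangle\|_P$, whose mean over $\gamma$ is at most $\|R\|_P$. By (F1) and (6), simultaneously for all $\delta$,
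$$\|\mathbb E[\delta R]\|\le|\mathbb E[\delta\,\Gamma'R]|+O_P\big(n^{-1/2}(\rho+u^{-\beta})\big)\|\delta\|_P.$$
Now $\Gamma'R=F-e'$. By Cauchy–Schwarz, the terms $\mathbb E[\delta e']$ and $\mathbb E[\delta(m-\Pi m)]$ have norms at most $\bar\ell'\rho\|\delta\|_P$ and $\lambda\|\delta\|_P$. This proves (ii).

(iii) We have $\|R(x)\|\le1$. So (6) implies
$$\|R(x)\|^4\le C(M^4u^{-4\beta}+|e(x)|^2).$$
Since $u^{-4\beta}\le u^{-2\beta-1}$, it follows that $\|R\|_{P,4}^4=O_P(\lambda^2)$. For fixed $z\in H_J$, the mean of $|\Gamma'z|^4$ is at most $3\|z\|^4$. Thus $\|\Gamma'R\|_{P,4}^4=O_P(\lambda^2)$. Also, (4) gives $\|e'\|_{P,4}^4\le4\bar\ell'^4\rho^2$. The claim follows from $F=\Gamma'R+e'$. ∎

**Lemma 2.** For either half of the sample, $\delta=p\hat w_k-1$ satisfies
$$\|\delta\|_P=O_P(\rho_p+\lambda^{1/2}),\qquad \|\mathbb E[\delta(m-\hat m)]\|=O_P\big(\rho_p\lambda+\varepsilon(\rho_p+\lambda^{1/2})\big).$$

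*Proof.* Put
$$\delta_0=p/\hat p-1,\qquad d_0=\mathbb E[\delta_0F],\qquad S=\mathbb E[pFF^\top],\qquad \mu=\lambda+\varepsilon.$$
Then $\|\delta_0\|_P\le L\rho_p$.

The function $F$ is independent of the sample. By (3), the average defining $\hat d$ has bias at most $Ch^s\|F\|_P$ and total variance at most $C\|F\|_P^2/(Nh)$. The average of $K_hFF^\top$ obeys the same bounds in Frobenius norm, with $\|F\|_{P,4}^2$ in place of $\|F\|_P$. Projection onto the positive semidefinite cone does not increase the distance to $S$. Lemma 1(iii) therefore gives
$$|\hat d-d_0|=O_P(\varepsilon\lambda^{1/2}),\qquad \eta:=|\hat S-S|/\mu^2=O_P(\varepsilon\lambda/\mu^2)=O_P(1).$$

Let $G=\hat S+\mu^2I$, so that $S\preceq(1+\eta)G$. For every $z\in\mathbb R^n$,
$$\langle z,d_0\rangle\le L\rho_p\|\langle z,F\rangle\|_P\le C\rho_p(1+\eta)^{1/2}(z^\top Gz)^{1/2}.$$
Hence $|G^{-1/2}d_0|=O_P(\rho_p)$, and
$$\nu:=|G^{-1/2}\hat d|=O_P(\rho_p+\varepsilon\lambda^{1/2}/\mu).$$

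Since $\hat{\mathbf c}^\top G\hat{\mathbf c}=\nu^2$, we have $|\hat{\mathbf c}|\le\nu/\mu$ and $\|\langle\hat{\mathbf c},F\rangle\|_P^2\le L(1+\eta)\nu^2$. The identity $\delta=\delta_0+p\langle\hat{\mathbf c},F\rangle$ now gives
$$\|\delta\|_P=O_P(\rho_p+\varepsilon\lambda^{1/2}/\mu). \tag{7}$$
This proves the first claim, because $\varepsilon\le\mu$.

Next, $G\hat{\mathbf c}=-\hat d$ implies
$$\mathbb E[\delta F]=d_0+S\hat{\mathbf c}=(d_0-\hat d)+(S-\hat S)\hat{\mathbf c}-\mu^2\hat{\mathbf c}.$$
Its norm is at most
$$|\hat d-d_0|+(1+\eta)\mu\nu=O_P(\mu\rho_p+\varepsilon\lambda^{1/2}).$$
Insert this bound and (7) into Lemma 1(ii), and use $\lambda\le\mu$. ∎

*Proof of Theorem 1.* On $\mathcal D_k$, the summands of $\tilde\Theta$ and $\hat\Theta^{\rm or}$ differ by
$$\hat m-m+\frac{K_h}{p}\big\{\delta\,(Q-\hat m)+(m-\hat m)\big\}.$$
Condition on the queries, the answers and the other half of the sample. By (3) and $\|Q-\hat m\|\le1$, this difference has mean
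$$\mathbb E[\delta(m-\hat m)]+O\big(h^s(\|\delta\|_P+\|\hat m-m\|_P)\big)$$
and second moment at most $C(\|\delta\|_P^2+\|\hat m-m\|_P^2)/h$. Its average over $\mathcal D_k$ therefore equals
$$\mathbb E[\delta(m-\hat m)]+O_P\big(\varepsilon(\|\delta\|_P+\|\hat m-m\|_P)\big). \tag{8}$$
Since $\rho+u^{-\beta}\le C\lambda^{1/2}$, Lemmas 1 and 2 give the first assertion.

By (3), $\|\hat\Theta^{\rm or}-\Theta\|=O_P(\varepsilon)$. Projection onto the closed convex set $\mathcal Q$, which contains $\Theta$, cannot increase the error. This gives the second assertion. ∎

## Appendix C. Proof of Theorem 2

The construction hides a vector $\zeta$ as a shift in the characteristics of consumers who never receive a dose near $a$. The sample then says nothing about $\zeta$, and each regression reveals one linear function of it. A small modification restores overlap.

Fix an integer $r\ge\max(4,1/\omega)$. In this appendix, constants may depend on $r$. Let $f$ be the density on $[-1,1]$ proportional to $(1-y^2)^{2r}$. For $\zeta\in\mathbb R^k$, put
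$$f_\zeta(z)=\prod_{j=1}^kf(z_j-\zeta_j),\qquad D_\zeta=\frac{f_0-f_\zeta}{f_0+f_\zeta}.$$

**Lemma 3.** If $Z$ has density $(f_0+f_\zeta)/2$, then $\mathbb E|D_\zeta(Z)|^r\le C|\zeta|^r$, with $C$ independent of $k$.

*Proof.* The inequality $|x^r-y^r|\le r\max(x,y)^{r-1}|x-y|$ gives
$$\mathbb E|D_\zeta(Z)|^r\le r^r\int|f_0^{1/r}-f_\zeta^{1/r}|^r.$$
The function $f_0^{1/r}$ is continuously differentiable with compact support. Integrate its derivative along the segment from $0$ to $\zeta$ and apply Minkowski's inequality. The right side is then at most
$$r^r\int|\langle\zeta,\nabla f_0^{1/r}\rangle|^r=\mathbb E\Big|\sum_j\zeta_j(\log f)'(\xi_j)\Big|^r,\qquad \xi\sim f_0.$$
The score $(\log f)'(y)=-4ry/(1-y^2)$ is odd and has a finite $r$th moment under $f$. Apply (F4). ∎

For a query $g$, write $\tilde g(y)=g(\mathbf 1\{\cdot>y\})$.

**Lemma 4.** There is $\alpha_0>0$ with the following property. Let $\Psi_1,\dots,\Psi_k\in C_c^\infty(0,1)$ have disjoint supports, a common $L^1$ norm $\vartheta>0$, and derivatives up to order $\beta$ bounded by $\alpha_0$. Consider a procedure with $u$ queries, and suppose that one of the following holds:

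(I) $k=2u$;

(II) $k=1$, and $2|\int\tilde g\Psi_1'|\le\rho$ for every query $g$ that the procedure can make.

If $0<\rho_p\le N^{-\omega}$, there are a law and a $\hat p$ satisfying Assumptions 1–3, and a learner with accuracy $\rho$, for which
$$\mathbb P\big(\|\hat\Theta-\Theta\|_1>c\rho_p\sqrt k\,\vartheta\big)\ge9/10.$$

*Proof.*

**Step 1: a family of laws.** Choose a smooth function $\chi:[0,1]\to[-1,1]$ with $\int\chi=0$ and $\chi=1$ near $a$. Choose a smooth function $\kappa:[0,1]\to[0,1]$ with $\kappa(a)=1$ that vanishes wherever $\chi\ne1$. Let $\bar D_\zeta$ be $D_\zeta$ clipped to $[-\tau,\tau]$, where $\tau$ is a small constant.

Let $X$ be uniform, and partition its range into $B$ cells of equal probability. Given $|\zeta|\le1$ and labels $z_1,\dots,z_B\in[-2,2]^k$, write $z(x)$ for the label of the cell containing $x$. Define
$$p(a'|x)=1+\chi(a')\bar D_\zeta(z(x)).$$
Given $A=a'$ and $X=x$, let $U$ have density
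$$1+\kappa(a')\sum_jz_j(x)\Psi_j'$$
on $(0,1)$, where $z_j(x)$ is the $j$th coordinate of $z(x)$. Put $Q(t)=\mathbf 1\{t>U\}$. Then
$$m(a';x)(t)=t+\kappa(a')\sum_jz_j(x)\Psi_j(t).$$
Assumptions 1 and 2 hold when $\tau$ and $\alpha_0$ are small enough. Take $\hat p=1$.

Every query has a regression that is affine in the label:
$$r_g(x)=\int\tilde g+\langle\theta_g,z(x)\rangle,\qquad \theta_g=\Big(\int\tilde g\,\Psi_j'\Big)_{j\le k}. \tag{9}$$
In case (I), the learner returns (9) exactly. In case (II), it returns the constant $\int\tilde g$, which is within $\rho$ of (9).

**Step 2: a prior.** Put $R_0=c_0\rho_p$ with $c_0$ small, and $\sigma=R_0/(10\sqrt k)$. Draw $\zeta\sim\mathcal N(0,\sigma^2I_k)$. By Markov's inequality, $|\zeta|\le R_0$ with probability at least $0.99$.

Independently for each cell $l$, draw a fair bit $I_l$ and a vector $\xi_l\sim f_0$, and set
$$z_l=\xi_l+I_l\zeta.$$
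Given $\zeta$, the labels are independent with density $(f_0+f_\zeta)/2$.

Suppose $|\zeta|\le R_0$. Lemma 3 bounds the mean of $\|p-1\|_{P,4}^4$ by $CR_0^4$. For small $c_0$, Assumption 3 therefore holds with probability at least $0.99$, even in the $L^4$ norm.

Let $\bar z$ be the average label, and define $\Theta_\zeta(t)=t+\frac12\sum_j\zeta_j\Psi_j(t)$. Then
$$\|\Theta-\Theta_\zeta\|_1=\vartheta\,|\bar z-\zeta/2|_1,\qquad \mathbb E\big[|\bar z-\zeta/2|_1\,\big|\,\zeta\big]\le2k/\sqrt B. \tag{10}$$

**Step 3: an ideal experiment.** Keep $\zeta$, $(I_l,\xi_l)$ and the $X_i$, but generate the rest of the sample differently. If $X_i$ lies in cell $l$, draw $A_i$ from the density $1+(-1)^{I_l}\chi$. Then draw $U_i$ from the density $1+\kappa(A_i)\sum_j\xi_{l,j}\Psi_j'$. Answer queries by the same formulas as before, clipping to $[-1,1]$ if necessary. The clipping is inactive when $|\zeta|\le R_0$.

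Fix $|\zeta|\le R_0$. Condition on the labels and the $X_i$, and suppose that the $X_i$ occupy distinct cells. The bits are conditionally independent, with
$$\mathbb P(I_l=0\mid z_l,\zeta)=\frac{f_0(z_l)}{f_0(z_l)+f_\zeta(z_l)}.$$
So $A_i$ has density $1+\chi D_\zeta(z_l)$. Moreover, $\kappa(A_i)\ne0$ implies $\chi(A_i)=1$, which forces $I_l=0$ and hence $\xi_l=z_l$. The sample therefore has the conditional law of Step 1, unless $|D_\zeta(z_l)|>\tau$ in some sampled cell.

By Lemma 3, the joint laws of the labels and the sample in the two experiments differ in total variation by at most
$$N^2/B+CN(R_0/\tau)^r.$$
Since $N\rho_p^r\le1$, this is at most $0.02$ for small $c_0$ and large $B$. In both experiments, $\hat\Theta$ is the same function of the labels, the sample and the seed.

**Step 4: information in the ideal experiment.** Let $\mathcal I$ consist of all the $(I_l,\xi_l)$, the sample and the seed. It is independent of $\zeta$.

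In case (I), formula (9) shows that the entire answer to $g$ is determined by $\mathcal I$, $g$ and the single number $\langle\theta_g,\zeta\rangle$. In case (II), the answer is determined by $g$. Thus $\hat\Theta$ is a function of $\mathcal I$ and at most $k/2$ adaptively chosen linear measurements of $\zeta$.

Each measurement vector is fixed once $\mathcal I$ and the earlier measurements are given. By induction, conditionally on all this information,
$$\zeta\overset{d}=\zeta_0+\sigma Y,$$
where $\zeta_0$ is known and $Y$ is a standard Gaussian vector in a subspace of dimension $k'\ge k/2$.

For $c_1<1/e$, the Chernoff bound gives
$$\mathbb P(|Y|^2\le c_1k')\le(ec_1)^{k'/2}\le(ec_1)^{1/2}.$$
Each coordinate of $Y$ has variance at most one, so $\mathbb P(|Y|_4^4>300k)\le0.01$. Hölder's inequality gives $|Y|_1\ge|Y|^3/|Y|_4^2$. Choosing $c_1$ small, we obtain an absolute constant $c_2>0$ with
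$$\mathbb P(|Y|_1<c_2k)\le0.02.$$

Put $\Delta=c_2\sigma k\vartheta/9$. Any two vectors $\zeta$ satisfying $\|\hat\Theta-\Theta_\zeta\|_1\le2\Delta$ are within $\ell_1$ distance $8\Delta/\vartheta<c_2\sigma k$ of each other. They therefore lie in a translate of an $\ell_1$ ball of that radius. By (F3),
$$\mathbb P(\|\hat\Theta-\Theta_\zeta\|_1\le2\Delta)\le0.02$$
in the ideal experiment.

**Step 5: conclusion.** Enlarge $B$ so that, by (10), $\|\Theta-\Theta_\zeta\|_1\le\Delta$ with probability at least $0.99$ whenever $|\zeta|\le R_0$. The exceptional probabilities in Steps 2–5 sum to at most $0.07$.

With probability at least $0.93$ over the prior and the real experiment, the drawn law therefore satisfies Assumptions 1–3 and $\|\hat\Theta-\Theta\|_1>\Delta$. Some fixed law satisfying the assumptions has error probability at least $9/10$. Finally, $\Delta=c\rho_p\sqrt k\,\vartheta$. ∎

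*Proof of Theorem 2.* Terms that vanish need no proof. We apply Lemma 4 three times and then use a two-point argument, always with $\alpha$ small enough.

1. Take $k=2u$ and $\Psi_j=\psi_j$ from (2). Case (I) gives
$$\mathcal R_1\ge c\rho_pu^{1/2}u^{-\beta-1}=c\rho_pu^{-\beta-1/2}.$$

2. Take $k=1$ and $\Psi_1=\alpha\rho\psi$. Case (II) holds for every query, so $\mathcal R_1\ge c\rho_p\rho$.

3. Suppose the queries $g_1,\dots,g_u$ are fixed. By (F5), choose $\mathbf b$ so that $\Psi_1=\sum_jb_j\psi_j$ satisfies $\int\tilde g_i\Psi_1'=0$ for all $i$. Then $\|\Psi_1\|_1\ge cu^{-\beta}$, and case (II) gives $\mathcal R_1^{\rm fix}\ge c\rho_pu^{-\beta}$.

4. Suppose $\rho\ge h^s$, where $h=N^{-1/(2s+1)}$. Let $X$ and $A$ be independent and uniform, let $\hat p=1$, and let $Q=\mathbf 1\{\cdot>U\}$. Fix a smooth compactly supported $\kappa_0$ with $\kappa_0(0)=1$. Compare the two conditional densities
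$$1\qquad\text{and}\qquad1+\alpha h^s\kappa_0((A-a)/h)\,\psi'$$
for $U$. Both laws satisfy the assumptions, and the constant answer $\int\tilde g$ has accuracy $\rho$ under both. The Kullback–Leibler divergence between the samples is at most $C\alpha^2Nh^{2s+1}=C\alpha^2$. The targets are $\alpha h^s\|\psi\|_1$ apart in $L^1$. Le Cam's two-point bound gives $\mathcal R_1\ge ch^s$.

Since $\mathcal R_1^{\rm fix}\ge\mathcal R_1$, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

The lower bounds follow from Theorem 2 and $\|\cdot\|_1\le\|\cdot\|_2$. For the upper bounds, take $h=\min(a,1-a)N^{-1/(2s+1)}$. Theorem 1 gives the bound on $\mathcal R_2$.

For fixed queries, note that the event on which (5) holds and $\bar\ell\le M$ has positive probability for a large constant $M$. This event does not depend on the law or the learner. Fix one realization of $\gamma_1,\dots,\gamma_n$ in it. By (4) and (6),
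$$\|\hat m-m\|_P\le C(\rho+u^{-\beta}).$$
Now use step 5 of Algorithm 1 with $\hat w_k=1/\hat p$. Equation (8) holds with $\delta=\delta_0$, and Cauchy–Schwarz gives an error of $O_P(\varepsilon+\rho_p(\rho+u^{-\beta}))$. ∎

## Appendix E. Proof of Proposition 1

In each construction, $X$ and $A$ are independent and uniform, $p=1$, and $Q=m(X)$. Only the first coordinate of $X$ is used, and we denote it by $x$. Let $V$ be a subspace containing the values of $\hat m$, and let $\Pi_V$ be the projection onto it.

(a) For $\beta=1$, take $m(x)=\mathbf 1\{\cdot>x\}$. The second-moment operator of $m(X)$ has kernel $\min(t,t')$ and eigenvalues $4/\{(2j-1)^2\pi^2\}$. Hence
$$\mathbb E\,\mathrm{dist}(m(X),V)^2\ge\sum_{j>u}\frac{4}{(2j-1)^2\pi^2}\ge\frac cu. \tag{11}$$

For $\beta\ge2$, take $m(x)(t)=t+\sum_{j\le2u}\epsilon_j(x)\psi_j(t)$, where the $\epsilon_j$ are the Rademacher functions. The $\psi_j$ are orthogonal with equal norms, so
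$$\mathbb E\,\mathrm{dist}(m(X),V)^2\ge\sum_{j\le2u}\|(I-\Pi_V)\psi_j\|^2\ge u\|\psi_1\|^2\ge cu^{-2\beta}.$$

For (b) and (c), observe that any $\delta$ with $|\delta|\le\rho_p/2$ arises from $\hat p=1/(1+\delta)$, and that this $\hat p$ satisfies Assumption 3. Since $\mathbb E[\delta\hat m]\in V$,
$$\|\mathrm{Rem}\|\ge\mathrm{dist}(\mathbb E[\delta m],V).$$

(b) Divide $[0,1]$ into $2u$ equal intervals. Let $H_j$ equal $1$ on the first half of the $j$th interval, $-1$ on its second half, and zero elsewhere. For $\delta=(\rho_p/2)\sum_jb_jH_j$, we have
$$\mathbb E[\delta m](t)=\int_0^t\delta.$$
This is a combination of disjoint tent functions, each of squared norm $1/\{12(2u)^3\}$. By (F5), choose $\mathbf b$ so that it is orthogonal to $V$. Its norm is then at least $c\rho_p/u$.

(c) By (11) with $v$ in place of $u$, some $t_0$ satisfies $\mathrm{dist}(\mathbf 1\{\cdot>t_0\},V)\ge cv^{-1/2}$. Take
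$$m(x)=\mathbf 1\{x\le1/2\}\,\mathbf 1\{\cdot>t_0\},\qquad \delta(x)=\frac{\rho_p}{2}\big(\mathbf 1\{x\le1/2\}-\mathbf 1\{x>1/2\}\big).$$
Then $\mathbb E[\delta m]=(\rho_p/4)\mathbf 1\{\cdot>t_0\}$, and the claim follows. ∎
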